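\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\begin{frontmatter}
\title{An elementary proof of Hayat's criterion for the global exponential stability of Lipschitz semilinear hyperbolic systems in the $L^{2}$ norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Hayat: a $1$-$d$ semilinear hyperbolic system with nonvanishing speeds, a Lipschitz and possibly nonlocal source, and Lipschitz boundary conditions is globally exponentially stable in $L^{2}$ under one interior and one boundary condition. An explicit change of unknown turns the nonlinear boundary condition into a Lipschitz source on the real line. Solutions then come from the Cauchy--Lipschitz theorem, with no nonlinear semigroup theory and no compactness argument. The hypotheses, the notion of solution and the gain are the original ones. We also obtain the original decay rate once an auxiliary weight is normalized, which is always possible, and we show that this rate can fail otherwise. Input-to-State Stability follows when the boundary condition is strict.
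\end{abstract}

\begin{keyword}
Exponential stability \sep hyperbolic systems \sep nonlinear boundary conditions \sep nonlocal source \sep Lyapunov function
\MSC[2010] 35F61, 93D20, 93D30
\end{keyword}
\end{frontmatter}

\section{Introduction}

Open channels, gas pipes and roads are commonly modelled by hyperbolic systems on an interval, with a feedback acting at the endpoints. Weighted quadratic Lyapunov functions are a standard way to study their stability \cite{BC}. For linear systems they give decay in $L^{2}$ \cite[Proposition 5.1]{BC}. For nonlinear systems they usually give local results in stronger norms. Hayat \cite[Theorem 2.2]{Hayat} showed that semilinear systems with globally Lipschitz nonlinearities behave better: two explicit conditions imply global exponential stability in $L^{2}$, even for a nonlocal source.

His proof has two parts. One is a Lyapunov computation along $H^{1}$ solutions. The other, which is the hard one, shows that such solutions exist and approximate a unique solution for every $L^{2}$ initial condition. The obstacle there is the nonlinear boundary condition. In \cite{Hayat} it is overcome by adapting a proof of Dus, Ferrante and Prieur \cite[Theorem A.1]{DFP}. The nonlinear operator is shown to be closed and $\zeta$-dissipative, its resolvent equation is solved with the help of the Arzel\`a--Ascoli theorem, and the generation and regularity theorems for nonlinear semigroups \cite{Miyadera} are applied.

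Other approaches to nonlinear boundary conditions exist. A first one closes a Lipschitz feedback loop around a well-posed linear system \cite[Theorem 7.2]{TW}, and rests on the linear theory with $L^{2}$ inputs and outputs. A second one applies monotone operator theory to a Lax--Phillips semigroup, under passivity assumptions \cite{HP,SWT}. A third one proceeds by time steps during which the output does not depend on the input, as done recently for conservation laws in \cite{BCH}. A nonlocal source in general destroys this independence.

Here we remove the boundary condition instead. Suppose that all the speeds equal $1$, the interval is $(-1,0)$, and the condition reads $\bu(t,-1)=G(\bu(t,0))$. Let the outgoing waves continue freely in $y>0$, and look for a solution of the form
\begin{equation}
\bu(t,y)=\bv(t,y)-y\,G(\bv(t,y+1)),\qquad -1<y<0.
\label{idea}
\end{equation}
Since $G(\bv(t,y+1))$ is again a free wave, applying $\partial_{t}+\partial_{y}$ produces no derivative of $G$. Thus $\bv$ has to solve a transport equation on $\R$ with a Lipschitz source, which is an ordinary differential equation in the moving frame. The boundary condition becomes $\bv(t,-1)=0$, and it holds because nothing arrives from the left.

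Lifting boundary data into the equation is a classical idea \cite{Fattorini} (see \cite{SZ} for a use in a nonlinear setting), and so is storing outgoing waves on a half-line \cite{LP}. Their combination \eqref{idea}, which lifts the feedback itself, is to our knowledge new, and it is where the simplification lies. The Lyapunov function and its estimate are Hayat's, and we only condense the computation. Besides the Cauchy--Lipschitz theorem and Gronwall's lemma, we use two textbook facts. A Lipschitz function from an interval to a Hilbert space is the integral of a bounded derivative. A Lipschitz map of $\R^{n}$ vanishing at $0$ preserves $H^{1}$ by composition.

Section \ref{s2} contains the statements. Sections \ref{s3} and \ref{s4} form the complete proof of the main theorem, and Section \ref{s5} gives an example concerning the decay rate. Disturbances are treated in the Appendix.

\section{Setting and main results}
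\label{s2}

All functions take values in $\R^{n}$ unless stated otherwise. We write $\nm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the $L^{2}$ norm and scalar product. A \emph{weight} is a diagonal matrix $W(x)$ with positive entries $W_{i}\in C^{1}([0,L])$, and $\nm{W}_{\infty}=\max_{i,x}W_{i}(x)$.

Let $\Lambda=\mathrm{diag}(\Lambda_{1},\dots,\Lambda_{n})$, where the $\Lambda_{i}\in C^{1}([0,L])$ do not vanish. The $i$-th component enters the domain at $a_{i}$ and leaves it at $b_{i}$, where $(a_{i},b_{i})=(0,L)$ if $\Lambda_{i}>0$ and $(a_{i},b_{i})=(L,0)$ if $\Lambda_{i}<0$. We set
\[
\bu_{\inn}=(u_{i}(a_{i}))_{i},\qquad \bu_{\out}=(u_{i}(b_{i}))_{i},
\]
and likewise $W_{\inn}=\mathrm{diag}(W_{i}(a_{i}))$ and $W_{\out}=\mathrm{diag}(W_{i}(b_{i}))$. The system is
\begin{align}
&\partial_{t}\bu+\Lambda(x)\partial_{x}\bu+B(\bu)=0,\label{sys}\\
&\bu_{\inn}(t)=G(\bu_{\out}(t)).\label{bound}
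\end{align}
Throughout, $B:L^{2}(0,L)\to L^{2}(0,L)$ and $G:\R^{n}\to\R^{n}$ vanish at $0$ and are globally Lipschitz, with constants $C_{B}$ and $C_{G}$. Given $T>0$ and an interval $I$, we set
\[
X(I)=C^{1}([0,T];L^{2}(I))\cap C^{0}([0,T];H^{1}(I)).
\]

\begin{defn}[Solutions]
\label{defsol}
A \emph{regular solution} is a function $\bu\in X(0,L)$ satisfying \eqref{sys}--\eqref{bound} for all $t\in[0,T]$. A \emph{solution} is a limit of regular solutions in $C^{0}([0,T];L^{2}(0,L))$.
\end{defn}

\begin{rmk}
This is the notion used in \cite[Appendix A]{Hayat}. There the approximating functions lie in $C^{0}([0,T];H^{1})$, satisfy \eqref{bound}, and solve \eqref{sys} weakly. The equation then gives $\partial_{t}\bu\in C^{0}([0,T];L^{2})$, so they are exactly our regular solutions.
\end{rmk}

\begin{thm}[Well-posedness]
\label{th0}
For every $T>0$ and $\bu_{0}\in L^{2}(0,L)$, there is exactly one solution of \eqref{sys}--\eqref{bound} with $\bu(0)=\bu_{0}$. It is regular if $\bu_{0}$ belongs to $H^{1}(0,L)$ and satisfies \eqref{bound}.
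\end{thm}

This is proved in Section \ref{s4}. By uniqueness, the solutions obtained for different $T$ define a single solution on $[0,+\infty)$.

\begin{defn}[Global exponential stability]
System \eqref{sys}--\eqref{bound} is \emph{globally exponentially stable} in $L^{2}$, with gain $C$ and decay rate $\gamma>0$, if each $\bu_{0}\in L^{2}(0,L)$ gives rise to a unique solution and
\[
\nm{\bu(t)}\leq Ce^{-\gamma t}\nm{\bu_{0}}\qquad\text{for all }t\geq0.
\]
\end{defn}

The main theorem reads as follows.

\begin{thm}[Hayat]
\label{th1}
Let $\Lambda$, $B$ and $G$ be as above, and let $K\in M_{n}(\R)$ satisfy
\begin{equation}
|G_{i}(\xi)|\leq\sum_{j=1}^{n}K_{ij}|\xi_{j}|,\qquad \xi\in\R^{n},\ 1\leq i\leq n.
\label{defK}
\end{equation}
Let $J$ and $D$ be weights, let $M\in C^{0}([0,L];M_{n}(\R))$, and let $C_{g}$ be the Lipschitz constant of $g:\bu\mapsto B(\bu)-M\bu$ on $L^{2}(0,L)$. Assume the following.
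\begin{enumerate}
\item (Interior condition) The matrix $Q=-(J^{2}\Lambda)'+J^{2}M+M^{\top}J^{2}$ is positive definite, and the smallest eigenvalue $\lambda_{m}$ of $DQD$ over $[0,L]$ satisfies
\begin{equation}
\mu:=\lambda_{m}-2C_{g}\nm{D}_{\infty}\nm{DJ^{2}}_{\infty}>0.
\label{condint}
\end{equation}
\item (Boundary condition) With $E=J^{2}|\Lambda|$, the matrix
\begin{equation}
E_{\out}-K^{\top}E_{\inn}K
\label{condbord}
\end{equation}
is positive semidefinite.
\end{enumerate}
Then \eqref{sys}--\eqref{bound} is globally exponentially stable in $L^{2}$, with gain $\nm{J^{-1}}_{\infty}\nm{J}_{\infty}$ and decay rate
\begin{equation}
\gamma=\frac{\mu}{2\nm{DJ}_{\infty}^{2}}.
\label{rate}
\end{equation}
\end{thm}

\begin{rmk}[Decay rate]
\label{rmkrate}
The hypotheses and the gain are those of \cite[Theorem 2.2]{Hayat}. The rate stated there is
\[
\gamma_{*}=\frac{\lambda_{m}}{2\nm{DJ^{2}}_{\infty}}-C_{g}\nm{D}_{\infty}=\frac{\mu}{2\nm{DJ^{2}}_{\infty}}.
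\]
Multiplying $D$ by a constant $c>0$ affects neither the hypotheses nor $\gamma$, but it multiplies $\gamma_{*}$ by $c$. So $\gamma_{*}$ requires a normalization of $D$, and Section \ref{s5} shows that it can fail without one. Since $\nm{DJ}_{\infty}^{2}\leq\nm{D}_{\infty}\nm{DJ^{2}}_{\infty}$, we have $\gamma\geq\gamma_{*}$ whenever $\nm{D}_{\infty}\leq1$, which can always be arranged by scaling.
\end{rmk}

\subsection{Input-to-State Stability}

The same method applies in the presence of disturbances:
\begin{equation}
\partial_{t}\bu+\Lambda\partial_{x}\bu+B(\bu)+\bd_{1}=0,\qquad \bu_{\inn}=G(\bu_{\out})+\bd_{2}.
\label{sysISS}
\end{equation}
Here a solution is a limit in $C^{0}([0,T];L^{2})$ of regular solutions whose disturbances converge to $(\bd_{1},\bd_{2})$ in $L^{2}$. We recover the estimate with fading memory of \cite[Theorem 2.3]{Hayat}, which is stated there for $\bd_{2}\in H^{1}$.

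\begin{thm}
\label{thISS}
Under the hypotheses of Theorem \ref{th1}, assume that \eqref{condbord} is positive definite. For all $T>0$, $\bu_{0}\in L^{2}(0,L)$, $\bd_{1}\in L^{2}((0,T)\times(0,L))$ and $\bd_{2}\in L^{2}(0,T)$, System \eqref{sysISS} has a unique solution with $\bu(0)=\bu_{0}$. For $t\in[0,T]$,
\begin{equation}
\begin{split}
\nm{\bu(t)}\leq{}&\nm{J^{-1}}_{\infty}\nm{J}_{\infty}e^{-\gamma t/2}\nm{\bu_{0}}\\
&+C\Big(\int_{0}^{t}e^{-\gamma(t-s)}\big(\nm{\bd_{1}(s)}^{2}+|\bd_{2}(s)|^{2}\big)ds\Big)^{1/2},
\end{split}
\label{ISS}
\end{equation}
where $C$ does not depend on $T$, $\bu_{0}$, $\bd_{1}$ or $\bd_{2}$.
\end{thm}

\section{Exponential decay in the $L^{2}$ norm}
\label{s3}

For any weight $W$ and any $\bw\in X(0,L)$, an integration by parts gives
\begin{equation}
\begin{split}
\frac{d}{dt}\langle W\bw,\bw\rangle={}&2\langle W\bw,\partial_{t}\bw+\Lambda\partial_{x}\bw\rangle+\langle(W\Lambda)'\bw,\bw\rangle\\
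&+\bw_{\inn}^{\top}(W|\Lambda|)_{\inn}\bw_{\inn}-\bw_{\out}^{\top}(W|\Lambda|)_{\out}\bw_{\out}.
\end{split}
\label{energy}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th1}]
Existence and uniqueness are shown in Section \ref{s4}. Let $\bu$ be a regular solution, $V=\nm{J\bu}^{2}$ and $Y=(|u_{i}(t,b_{i})|)_{i}$. By \eqref{bound}, \eqref{defK} and the condition on \eqref{condbord},
\begin{equation}
\bu_{\inn}^{\top}E_{\inn}\bu_{\inn}\leq(KY)^{\top}E_{\inn}KY\leq Y^{\top}E_{\out}Y=\bu_{\out}^{\top}E_{\out}\bu_{\out}.
\label{flux}
\end{equation}
Hence \eqref{energy} with $W=J^{2}$ yields
\begin{equation}
\begin{split}
V'&\leq-\langle Q\bu,\bu\rangle-2\langle J^{2}\bu,g(\bu)\rangle\\
&\leq-\lambda_{m}\nm{D^{-1}\bu}^{2}+2C_{g}\nm{J^{2}\bu}\,\nm{\bu}
\leq-\mu\nm{D^{-1}\bu}^{2}\leq-2\gamma V.
\end{split}
\label{dV}
\end{equation}
The last two steps use $\nm{J^{k}\bu}\leq\nm{DJ^{k}}_{\infty}\nm{D^{-1}\bu}$ for $k=0,1,2$. Therefore
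\[
\nm{\bu(t)}\leq\nm{J^{-1}}_{\infty}\nm{J\bu(t)}\leq\nm{J^{-1}}_{\infty}\nm{J}_{\infty}e^{-\gamma t}\nm{\bu(0)}.
\]
This bound passes to limits in $C^{0}([0,T];L^{2})$, so it holds for every solution.
\end{proof}

\section{Well-posedness by a change of unknown}
\label{s4}

We begin with the transport equation on the line, where there is no boundary. The following lemma is classical (see \cite{Segal} and \cite[Section 6.1]{Pazy}), and we include its proof. The dependence of $F$ on $t$ is needed only in the Appendix.

Let $S(t)p=p(\cdot-t)$. This is a strongly continuous group of isometries of $L^{2}(\R)$. If $p\in H^{1}(\R)$, then $t\mapsto S(t)p$ belongs to $X(\R)$ and has derivative $-S(t)p'$.

\begin{lem}
\label{lem}
Let $F:[0,T]\times L^{2}(\R)\to L^{2}(\R)$ be Lipschitz and let $\bv_{0}\in H^{1}(\R)$. There is $\bv\in X(\R)$ with $\bv(0)=\bv_{0}$ and $\partial_{t}\bv+\partial_{y}\bv=f$, where $f(t)=F(t,\bv(t))$. It satisfies
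\begin{equation}
\bv(t)=S(t-r)\bv(r)+\int_{r}^{t}S(t-s)f(s)\,ds,\qquad 0\leq r\leq t\leq T.
\label{duhamel}
\end{equation}
\end{lem}

\begin{proof}
The right-hand side of $z'=S(-t)F(t,S(t)z)$ is continuous, and Lipschitz in $z$ uniformly in $t$. The Cauchy--Lipschitz theorem in $L^{2}(\R)$ gives a solution on $[0,T]$ with $z(0)=\bv_{0}$. Then $\bv(t)=S(t)z(t)$ is continuous and satisfies \eqref{duhamel}, so it solves the transport equation in the sense of distributions.

Let $\kappa$ be the Lipschitz constant of $F$. For $h>0$ and $0\leq t\leq T-h$, set $\delta(t)=\nm{\bv(t+h)-\bv(t)}$. By \eqref{duhamel},
\[
\delta(t)\leq\delta(0)+\kappa\int_{0}^{t}(h+\delta(s))\,ds,\qquad
\delta(0)\leq h\Big(\nm{\bv_{0}'}+\max_{[0,T]}\nm{f}\Big).
\]
By Gronwall's lemma $\bv$ is Lipschitz in time, and hence so is $f$. Thus $f(t)=f(0)+\int_{0}^{t}f'$ with $f'\in L^{\infty}(0,T;L^{2}(\R))$. Inserting this in \eqref{duhamel} and using Fubini's theorem, we get
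\[
\bv(t)=\bv_{0}+\int_{0}^{t}S(r)\Big(f(0)-\bv_{0}'+\int_{0}^{r}S(-s)f'(s)\,ds\Big)dr.
\]
The integrand is continuous in $r$, so $\bv\in C^{1}([0,T];L^{2})$. Finally, $\partial_{y}\bv=f-\partial_{t}\bv\in C^{0}([0,T];L^{2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th0}]
\emph{Step 1: the change of unknown.} For the $i$-th component we use the coordinate
\begin{equation}
y=\int_{b_{i}}^{x}\frac{ds}{\Lambda_{i}(s)}\in[-\ell_{i},0],\qquad\text{where }\ \ell_{i}=\int_{0}^{L}\frac{ds}{|\Lambda_{i}(s)|}.
\label{coord}
\end{equation}
This $C^{2}$ diffeomorphism sends $a_{i}$ to $-\ell_{i}$ and $b_{i}$ to $0$, and turns $\Lambda_{i}\partial_{x}$ into $\partial_{y}$. It preserves $L^{2}$ and $H^{1}$, with equivalent norms. In any formula with index $i$, the variables $x$ and $y$ are related by \eqref{coord}. For $\bv\in L^{2}(\R)$, define
\begin{align}
R_{i}(\bv)(x)&=v_{i}(y)-\frac{y}{\ell_{i}}\,G_{i}(\bv(y+\ell_{i})),\label{defR}\\
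F_{i}(\bv)(y)&=\frac{1}{\ell_{i}}\,G_{i}(\bv(y+\ell_{i}))-B_{i}(R(\bv))(x),\label{defF}
\end{align}
and extend $F_{i}(\bv)$ by $0$ outside $[-\ell_{i},0]$. The maps $R:L^{2}(\R)\to L^{2}(0,L)$ and $F:L^{2}(\R)\to L^{2}(\R)$ are Lipschitz, since they are built from $G$, $B$ and bounded linear maps.

\emph{Step 2: regular solutions.} Let $\bu_{0}\in H^{1}(0,L)$ satisfy \eqref{bound}. Set $\bv_{0}(y)=e^{-y}(\bu_{0})_{\out}$ for $y\geq0$, and then
\[
v_{0,i}(y)=\begin{cases}
u_{0,i}(x)+\dfrac{y}{\ell_{i}}\,G_{i}(\bv_{0}(y+\ell_{i}))&\text{if }-\ell_{i}<y<0,\\
0&\text{if }y\leq-\ell_{i}.
\end{cases}
\]
The three pieces are $H^{1}$. They match at $0$ by construction and at $-\ell_{i}$ by \eqref{bound}. Hence $\bv_{0}\in H^{1}(\R)$, and $R(\bv_{0})=\bu_{0}$. Let $\bv$ be given by Lemma \ref{lem}. We claim that $\bu(t)=R(\bv(t))$ is a regular solution.

The source $F_{i}$ vanishes outside $[-\ell_{i},0]$, and $S(t)$ shifts to the right for $t\geq0$. So \eqref{duhamel}, applied on $[0,t]$ and on $[t,T]$ respectively, gives
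\begin{equation}
v_{i}(t,y)=0\ \text{ for }y\leq-\ell_{i},\qquad
\bv(t,y)=\bv(T,y+T-t)\ \text{ for }y\geq0.
\label{free}
\end{equation}
The endpoints are included because $\bv$ is continuous. Set $q=G(\bv(T,\cdot+T))\in H^{1}(\R)$. By \eqref{free}, $G(\bv(t,y))=q(y-t)$ for $y\geq0$, and therefore
\[
u_{i}(t,x)=v_{i}(t,y)-\frac{y}{\ell_{i}}\,q_{i}(y+\ell_{i}-t).
\]
This shows that $\bu\in X(0,L)$ and, by \eqref{defF}, that
\[
\partial_{t}u_{i}+\Lambda_{i}\partial_{x}u_{i}=F_{i}(\bv)-\frac{1}{\ell_{i}}\,q_{i}(y+\ell_{i}-t)=-B_{i}(\bu).
\]
Taking $y=0$ in \eqref{defR} gives $\bu_{\out}(t)=\bv(t,0)$. Taking $y=-\ell_{i}$ and using \eqref{free} gives $u_{i}(t,a_{i})=G_{i}(\bv(t,0))$. So \eqref{bound} holds, which proves the claim.

\emph{Step 3: uniqueness and $L^{2}$ data.} The estimate in this step plays the role of the $\zeta$-dissipativity in \cite{DFP}. Let $\bw$ be the difference of two regular solutions. Then
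\[
|\bw_{\inn}|\leq C_{G}|\bw_{\out}|,\qquad\nm{\partial_{t}\bw+\Lambda\partial_{x}\bw}\leq C_{B}\nm{\bw}.
\]
Choose the weight $W$ such that $W_{i}|\Lambda_{i}|$ is affine, equal to $1$ at $a_{i}$ and to $1+2C_{G}^{2}$ at $b_{i}$. The second line of \eqref{energy} is then nonpositive, and the terms on the right of the first line are bounded by a constant times $\langle W\bw,\bw\rangle$. By Gronwall's lemma,
\begin{equation}
\max_{[0,T]}\nm{\bw(t)}\leq C_{T}\nm{\bw(0)},
\label{lip}
\end{equation}
where $C_{T}$ depends only on $T$ and on the system. This bound passes to the limit, so it holds for the difference of any two solutions. Uniqueness follows.

Finally, approximate $\bu_{0}\in L^{2}(0,L)$ by functions in $C_{c}^{\infty}(0,L)$. These satisfy \eqref{bound} because $G(0)=0$. By \eqref{lip}, the regular solutions given by Step 2 form a Cauchy sequence in $C^{0}([0,T];L^{2})$. Its limit is a solution with initial condition $\bu_{0}$.
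\end{proof}

This completes the proof of Theorem \ref{th1}.

\section{An example}
\label{s5}

Consider the scalar system
\[
\partial_{t}u+\partial_{x}u+u=0,\qquad u(t,0)=u(t,L).
\]
Take $J=K=M=1$, and let $D$ be a constant $c>0$. Then $C_{g}=0$, $Q=2$ and $\mu=\lambda_{m}=2c^{2}$, and the matrix \eqref{condbord} is zero. Theorem \ref{th1} applies and gives gain $1$ and rate $\gamma=1$. Both are optimal, since $u(t,x)=e^{-t}$ is a solution. In contrast $\gamma_{*}=c$, which is a valid rate exactly when $c\leq1$. The normalization in Remark \ref{rmkrate} therefore cannot be dropped.

\section{Conclusion and perspectives}

For nonvanishing speeds and globally Lipschitz nonlinearities, Hayat's criterion follows from the substitution \eqref{defR}, the Cauchy--Lipschitz theorem, and the identity \eqref{energy} applied with two weights. The construction of solutions needs no smallness of $B$ or $G$. It does use that the characteristics are independent of the solution. We do not know whether a similar substitution helps for quasilinear systems, an extension proposed in \cite{Hayat}.

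\appendix
\section{Adapting the argument to disturbances}

\begin{proof}[Proof of Theorem \ref{thISS}]
\emph{Well-posedness.} First let $\bu_{0}$, $\bd_{1}$ and $\bd_{2}$ be smooth and compactly supported in their open domains, and extend $\bd_{2}$ by $0$ to $\R$. In \eqref{defR} and \eqref{defF}, replace $B$ by $B+\bd_{1}(t)$ and $G_{i}(\bv(y+\ell_{i}))$ by
\[
G_{i}(\bv(y+\ell_{i}))+d_{2,i}(t-y-\ell_{i}).
\]
Then $F$ is Lipschitz in $(t,\bv)$, and $R$ is unchanged at $t=0$. Step 2 applies with the same $\bv_{0}$ and with $q(y)+\bd_{2}(-y)$ in place of $q(y)$. It yields a regular solution of \eqref{sysISS}.

Let $\bw$ be the difference of any two regular solutions, and $(\mathbf{e}_{1},\mathbf{e}_{2})$ the difference of their disturbances. Since $|\bw_{\inn}|^{2}\leq2C_{G}^{2}|\bw_{\out}|^{2}+2|\mathbf{e}_{2}|^{2}$, identity \eqref{energy} with the weight of Step 3 gives
\[
\frac{d}{dt}\langle W\bw,\bw\rangle\leq C\big(\langle W\bw,\bw\rangle+\nm{\mathbf{e}_{1}}^{2}+|\mathbf{e}_{2}|^{2}\big).
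\]
As in Step 3, Gronwall's lemma and density give existence and uniqueness for $L^{2}$ data.

\emph{The estimate.} As \eqref{condbord} is positive definite, there is $\varepsilon>0$ such that $E_{\out}-(1+\varepsilon)K^{\top}E_{\inn}K$ is positive semidefinite. For a regular solution, Young's inequality replaces \eqref{flux} by
\[
\bu_{\inn}^{\top}E_{\inn}\bu_{\inn}\leq\bu_{\out}^{\top}E_{\out}\bu_{\out}+(1+\varepsilon^{-1})\,\bd_{2}^{\top}E_{\inn}\bd_{2}.
\]
The only other new term in $V'$ is $-2\langle J^{2}\bu,\bd_{1}\rangle\leq\gamma V+\gamma^{-1}\nm{J\bd_{1}}^{2}$. Hence \eqref{dV} becomes
\[
V'\leq-\gamma V+C\big(\nm{\bd_{1}}^{2}+|\bd_{2}|^{2}\big).
\]
Integrating and taking square roots gives \eqref{ISS} for regular solutions. Passing to the limit gives it for all solutions.
\end{proof}

\end{document}
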